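# Clique Capacity, Adapted Pieces and the Continuous Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix and Agarwal showed that restricting the dual variables of a continuous MRF to $K$ polynomial pieces of degree $d$ loses $O(ML/(dK))$, where $M$ is the total size of the cliques and $L$ is a Lipschitz constant. We replace $ML$ by a sum of clique *capacities*, which is never larger and can be exponentially smaller. The new bound is tight up to an absolute constant for every set of cliques and every constraint on the magnitudes of the partial derivatives. For semiconcave clique potentials and arbitrary unary terms, we also replace $K$ by $K^2$, using knots computed from the unary terms. This rate is tight in the degree, the number of pieces and the clique size simultaneously.

## 1 Introduction

MAP inference in a continuous Markov Random Field (MRF) is the problem

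$$\min_{\mathbf x\in[0,1]^n}\ \sum_i f_i(x_i)+\sum_\alpha f_\alpha(\mathbf x_\alpha),\tag{F}$$

where the cliques $\alpha$ are sets of at least two variables. The dual of its local marginal relaxation has one unknown function for each pair $i\in\alpha$, so there are $M=\sum_\alpha|\alpha|$ of them. Fix and Agarwal [6] restrict these functions to be polynomials of degree $d$ on each of $K$ equal intervals. Their Theorem 2 bounds the resulting loss by $O(ML/(dK))$ when each $f_\alpha$ is $L$-Lipschitz in the $\ell_1$ norm.

Bauermeister et al. [2] later gave an implementable hierarchy for metric pairwise terms, with rate $O(1/(K\sqrt d))$. The same kind of relaxation appears in optimal transport, where the marginals are prescribed. There, Alfonsi et al. [1] prove first-order rates for Lipschitz costs, and second-order rates for two particular costs with regular marginals. Neufeld and Xiang [8] bound the multi-marginal error by a sum of one Wasserstein distance per variable.

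The bounds in [6,8] charge each variable of a clique separately. In this paper we determine the correct charge, which is a truncated form of the Shannon capacity of the clique's gradients. Under the hypotheses of [6], this improves $ML$ to

$$S\Big(1+\log\frac{ML}{S}\Big)\le ML,$$

where $S$ is the sum of the $\ell_\infty$ Lipschitz constants of the $f_\alpha$. For example, the potential $\max_i x_i-\min_i x_i$ on $k$ variables is charged $O(\log k)$ instead of $k$. We then gain a further factor of $K$ for semiconcave potentials, such as truncated quadratics, with no smoothness assumption on the $f_i$.

For cliques of size $k\ge2$ that are 1-Lipschitz in $\ell_\infty$, and $d\ge1$, our results give the worst-case loss per clique up to absolute constants. The bound of [6] is $O(k/(dK))$.

| | equal pieces | adapted pieces |
|---|---|---|
| general $f_\alpha$ | $\frac1K\min\{1,\frac{\log k}{d}\}$ | $\frac1K\min\{1,\frac{\log k}{d}\}$ |
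| concave $f_\alpha$ | $\frac1K\min\{1,\frac{\log k}{d}\}$ | $\frac1K\min\{1,\frac{\log k}{dK}\}$ |

Section 2 describes the primal of the hierarchy. Section 3 treats equal pieces and Section 4 treats adapted pieces. Section 5 discusses the consequences, and Appendix A contains the longer proofs.

### 1.1 Preliminaries

The $f_i$ are real valued and lower semi-continuous, and every variable lies in some clique. Each $f_\alpha$ is $L$-Lipschitz in $\ell_1$. It is then $S_\alpha$-Lipschitz in $\ell_\infty$ for some $0<S_\alpha\le L|\alpha|$, and we put $S=\sum_\alpha S_\alpha$. We write $N=d+1$, $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$ and $\langle f,\mu\rangle=\int f\,d\mu$.

The dual objective is $q=\sum_iq_i+\sum_\alpha q_\alpha$, where

$$q_i(\lambda)=\inf_{x}\Big[f_i(x)-\sum_{\alpha\ni i}\lambda_{\alpha,i}(x)\Big],\qquad q_\alpha(\lambda)=\inf_{\mathbf x_\alpha}\Big[f_\alpha(\mathbf x_\alpha)+\sum_{i\in\alpha}\lambda_{\alpha,i}(x_i)\Big].$$

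Adding a constant to any $\lambda_{\alpha,i}$ leaves $q$ unchanged. $\mathrm{OPT}(D)$ is the supremum of $q$ over continuous $\lambda$.

A *$K$-piece space* $\Lambda$ assigns to each variable at most $K-1$ knots in $(0,1)$. They cut $[0,1]$ into pieces $[u,v)$, except that the last piece is closed. The space $\Lambda_i$ consists of the functions that are polynomials of degree at most $d$ on each piece, and $\lambda\in\Lambda$ means that every $\lambda_{\alpha,i}\in\Lambda_i$. With $K$ equal pieces we write $\Lambda^{(d),K}$. We study

$$\mathrm{Gap}(\Lambda)=\mathrm{OPT}(D)-\sup_{\lambda\in\Lambda}q(\lambda).$$

## 2 The primal of the hierarchy

A *family* $\mu$ consists of finitely supported probability measures $\mu_i$ on $[0,1]$ and $\mu_\alpha$ on $[0,1]^\alpha$. Its cost is

$$\mathrm{cost}(\mu)=\sum_i\langle f_i,\mu_i\rangle+\sum_\alpha\langle f_\alpha,\mu_\alpha\rangle.$$

It is *consistent* if $\mu_\alpha|_i=\mu_i$ for all $i\in\alpha$. It is *$\Lambda$-consistent* if these two measures give the same integral to every function in $\Lambda_i$. The following duality is standard.

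**Lemma 1.** *Every consistent family has cost at least $\mathrm{OPT}(D)$. The infimum of the cost over $\Lambda$-consistent families equals $\sup_{\lambda\in\Lambda}q(\lambda)$.*

*Proof.* We have

$$q(\lambda)=\inf_\mu\Big[\mathrm{cost}(\mu)+\sum_{\alpha,i}\langle\lambda_{\alpha,i},\mu_\alpha|_i-\mu_i\rangle\Big],\tag{1}$$

with the infimum over all families. This gives the first claim and one inequality of the second.

For linear functionals $b_{\alpha,i}$ on $\Lambda_i$ that vanish on constants, let $v(b)$ be the infimum of the cost subject to $\mu_\alpha|_i-\mu_i=b_{\alpha,i}$ on $\Lambda_i$. The function $v$ is convex and bounded below. It is also finite near $0$. To see this, take $\mu_i$ uniform on a set with $N$ points in each piece, represent $b_{\alpha,i}$ by a small signed measure on that set, and let $\mu_\alpha=\bigotimes_i(\mu_i+b_{\alpha,i})$. Hence $v$ has a subgradient $-\lambda$ at $0$, with $\lambda\in\Lambda$, and (1) gives $q(\lambda)\ge v(0)$. ∎

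So it suffices to turn a $\Lambda$-consistent family into a consistent one cheaply. Measures on $[0,1]$ with $d$ equal moments are within $O(p/d)$ in the Wasserstein distance $W_p$, as follows from Rigollet and Weed [10]. We use an exponential form of this fact, proved with explicit constants in the Appendix.

**Lemma 2.** *Let $\mu,\nu$ be probability measures on an interval of length at most $h$, with the same moments up to degree $d$. There is a coupling $X\sim\nu$, $Y\sim\mu$ with $\mathbb E\exp\big(N|X-Y|/(9h)\big)\le4$.*

## 3 Dual variables with equal pieces

### 3.1 The capacity of a clique

For a nonempty compact set $G\subset[0,\infty)^\alpha$, let $\|\mathbf u\|_G=\max_{g\in G}\sum_ig_i|u_i|$. Call $f$ *$G$-Lipschitz* if $|f(\mathbf x)-f(\mathbf y)|\le\|\mathbf x-\mathbf y\|_G$. A Lipschitz function has this property whenever $(|\partial_if|)_{i\in\alpha}\in G$ almost everywhere. Define

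$$\mathrm{cap}_N(G)=\inf_{a\in(0,\infty)^\alpha}\Big[\sum_ia_i+\max_{g\in G}\sum_ig_i\min\Big\{N,\log_+\frac{g_i}{a_i}\Big\}\Big].\tag{2}$$

The name comes from the formula $\min_a\max_g\sum_ig_i\log(g_i/a_i)$ for the Shannon capacity of a channel with rows $g$, in which $a$ ranges over probability vectors.

**Theorem 1.** *If each $f_\alpha$ is $G_\alpha$-Lipschitz, then for all $d\ge0$ and $K\ge1$,*

$$\mathrm{Gap}(\Lambda^{(d),K})\le\frac{36}{NK}\sum_\alpha\mathrm{cap}_N(G_\alpha).$$

*Proof.* Take a $\Lambda^{(d),K}$-consistent family and fix $\alpha$. The measures $\mu_\alpha|_i$ and $\mu_i$ give each piece the same mass, and their conditional laws on it have the same moments up to degree $d$. Couple them piece by piece using Lemma 2.

Draw $X\sim\mu_\alpha$, and draw each $Y_i$ from its conditional law given $X_i$ in this coupling. (This gluing is called reassembly in [8].) Then $Y_i\sim\mu_i$, and $U_i=NK|X_i-Y_i|/9$ satisfies $U_i\le N$ and $\mathbb Ee^{U_i}\le4$.

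For $g\ge0$, $a>0$ and $0\le u\le N$ we have

$$gu\le g\min\{N,\log_+(g/a)\}+ae^u.$$

This is clear if $g=0$ or the minimum is $N$. Otherwise it follows from $t\le e^t$ with $t=u-\log(g/a)$. Summing over $i$, maximizing over $g\in G_\alpha$ and taking expectations gives $\mathbb E\|U\|_{G_\alpha}\le4\,\mathrm{cap}_N(G_\alpha)$.

Replacing $\mu_\alpha$ by the law of $Y$ therefore raises the cost by at most $36\,\mathrm{cap}_N(G_\alpha)/(NK)$. Doing so for every $\alpha$ yields a consistent family, and Lemma 1 applies. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2 of [6],*

$$\mathrm{Gap}(\Lambda^{(d),K})\le\frac{36\,S\,(1+\log(ML/S))}{NK}\le\frac{36\,ML}{NK}.$$

*Proof.* Take $G_\alpha=\{g\ge0:\max_ig_i\le L,\ \sum_ig_i\le S_\alpha\}$, and $a_i=S/M$ in (2). The second inequality is $1+\log t\le t$. ∎

**Lemma 3.** *Let $|\alpha|=k$, and let $\|\cdot\|_G$ be the $\ell_p$ norm, with $G$ the nonnegative part of the dual unit ball. Then $\mathrm{cap}_N(G)$ equals $k$ for $p=1$, lies in $[\sqrt k,2\sqrt k]$ for $p=2$, and equals $\min\{N,1+\log k\}$ for $p=\infty$.*

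*Proof.* Since $a+g\min\{N,\log_+(g/a)\}\ge g$, the capacity is at least $\max_G\sum_ig_i$. For the upper bounds, take $a_i=1$ when $p=1$. When $p=2$, take $a_i=k^{-1/2}$ and use $\log_+t\le t$.

For $p=\infty$, the choices $a_i=1/k$ and $a_i\to0$ give the upper bound. Conversely, let $A=\sum_ia_i$ and let $g$ be the unit vector at the smallest $a_i$. The bracket in (2) is at least $A+\min\{N,\log(k/A)\}\ge\min\{N,1+\log k\}$. ∎

### 3.2 Tightness

The capacity cannot be replaced by anything of smaller order, even if the knots may move. The next two theorems are proved in the Appendix.

**Theorem 2.** *Fix any cliques, any sets $G_\alpha$, and any $d\ge0$, $K\ge1$. There are $G_\alpha$-Lipschitz $f_\alpha$ and Lipschitz $f_i$ such that every $K$-piece space satisfies*

$$\mathrm{Gap}(\Lambda)\ge\frac{2^{-15}}{NK}\sum_\alpha\mathrm{cap}_N(G_\alpha).$$

For the $\ell_\infty$ norm we can find the leading constant. Let $\Gamma(k,d,K)$ be the supremum of $\mathrm{Gap}(\Lambda^{(d),K})$ divided by the number of cliques, over models whose cliques have size $k$ and whose $f_\alpha$ are 1-Lipschitz in $\ell_\infty$.

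**Theorem 3.** *If $k\to\infty$ and $d/\log k\to\infty$, then, uniformly in $K$,*

$$\Gamma(k,d,K)=(1+o(1))\,\frac{\log k}{2dK}.$$

## 4 Dual variables with adapted pieces

Call the model *semiconcave* if there are constants $H_{\alpha,i}\ge0$ such that $f_\alpha-\frac12\sum_{i\in\alpha}H_{\alpha,i}x_i^2$ is concave in each variable separately. This covers all $C^2$ potentials and finite minima of them. Put $H=\sum_{\alpha,i}H_{\alpha,i}$ and

$$\beta=1+\log\frac{ML+H}{S+H}.$$

**Theorem 4.** *For a semiconcave model and any $d,K\ge1$, the $K$-piece space constructed below satisfies*

$$\mathrm{Gap}(\Lambda)\le\frac{580\,(S+H)\,\beta}{NK^2}\le\frac{580\,(ML+H)}{NK^2}.$$

It is classical that free knots approximate a known convex Lipschitz function to within $O(K^{-2})$; see [4] for free-knot approximation. Here the functions to be approximated are the unknown dual variables. Nevertheless, the knots for variable $i$ depend only on $f_i$ and the constants of the model.

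### 4.1 Choosing the knots

For $K=1$ there is nothing to choose. For $K\ge2$ let $m=\lfloor(K+1)/3\rfloor\ge K/4$, and put

$$L_i=\sum_{\alpha\ni i}(L+H_{\alpha,i}),\qquad a_i=L_i\,\frac{S+H}{ML+H},\qquad b=\frac\beta m,\qquad\varepsilon=\frac{18\beta}{Nm^2}.$$

Let $\varphi_i$ be the largest convex $L_i$-Lipschitz function on $[0,1]$ lying below $f_i+\frac12\sum_{\alpha\ni i}H_{\alpha,i}x^2$. Fix a minimizer of $\varphi_i$. Let $T_i$ move a point a distance $\varepsilon$ towards this minimizer, stopping if it gets there. For $x\in[-\varepsilon,1+\varepsilon]$ define

$$\psi_i(x)=\varphi_i(T_ix)=\min\{\varphi_i(y):y\in[0,1],\ |y-x|\le\varepsilon\}.$$

This function is convex and $L_i$-Lipschitz. With $\psi_i'$ its right derivative, the function

$$w_i=\operatorname{sign}(\psi_i')\log(1+|\psi_i'|/a_i)$$

is nondecreasing on $[0,1]$ and takes values in $[-\beta,\beta]$.

The knots are the points $j/m$ for $0<j<m$, together with those points $\inf\{x\in[0,1]:w_i(x)\ge jb\}$, $|j|<m$, that lie in $(0,1)$. There are at most $3m-2\le K-1$ of them. Each piece has length at most $1/m$. In the interior of a piece, $\psi_i$ is monotone and $|\psi_i'|+a_i$ varies by a factor of at most $e^b$.

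### 4.2 Tightness

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $k\ge2$ and $d,K\ge1$, each of the following holds for some model with one clique of size $k$, whose potential is concave and 1-Lipschitz in $\ell_\infty$.*

*(a) $\mathrm{Gap}(\Lambda)\ge\frac cK\min\{1,\frac{\log k}{dK}\}$ for every $K$-piece space $\Lambda$.*

*(b) $\mathrm{Gap}(\Lambda^{(d),K})\ge\frac cK\min\{1,\frac{\log k}{d}\}$.*

For such models $H=0$ and $\beta=1+\log k$. Part (a) thus matches the smaller of the bounds in Theorems 1 and 4, and part (b) shows that Theorem 4 fails for equal pieces. Together with Theorem 2 and Lemma 3, this gives the table in the Introduction.

## 5 Discussion

The bound of [6] treats $d$ and $K$ symmetrically, but the true worst case does not. With equal pieces and $\ell_\infty$-Lipschitz potentials, raising the degree gains only a constant factor until $d$ exceeds $\log k$. With adapted pieces and semiconcave potentials, doubling $K$ divides the bound by four, while doubling $d$ only halves it.

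Theorem 4 already applies at $d=1$, the level for which [6] gives a smoothing algorithm. It covers truncated quadratic priors with arbitrary data terms. It does not cover priors with a convex kink, such as $|x-y|$, for which Theorem 1 is the bound we have. As in [6], all gaps are measured against the local marginal relaxation, whose value may lie below that of (F).

## A Proofs

**Smoothing.** Let $\xi$ have a density $J$ on $[-\pi,\pi]$ that is an even trigonometric polynomial of degree at most $d$. For $x=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, put $x\oplus\xi=(1-\cos(\theta+\xi))/2$. Then $|x\oplus\xi-x|\le|\xi|/2$. For bounded Borel $u$,

$$\mathbb E\,u(x\oplus\xi)=\int_{-\pi}^{\pi}u\Big(\frac{1-\cos t}2\Big)J(t-\theta)\,dt$$

is an even trigonometric polynomial in $\theta$ of degree at most $d$, hence a polynomial in $x$ of degree at most $d$. So if $X$ and $Y$ have the same moments up to degree $d$ and are independent of $\xi$, then $X\oplus\xi$ and $Y\oplus\xi$ have the same law.

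Let $Q_m(t)=\sin(mt/2)/(m\sin(t/2))$. Then $Q_m^2$ has degree $m-1$ and integral $2\pi/m$, and $|Q_m(t)|\le\min\{1,\pi/(m|t|)\}$ on $[-\pi,\pi]$. Every nonnegative trigonometric polynomial $R$ of degree less than $r$ satisfies

$$\int_{-\pi}^\pi R\ge 2\pi R(0)/r,\tag{3}$$

because the quadrature rule with $r$ equally spaced nodes is exact for it.

**Proof of Lemma 2.** Rescale so that $h=1$ and the measures live on $[0,1]$. Let $(X,Y)$ be the quantile coupling, which is optimal for every $W_p$, $p\ge1$, at once.

For $j\ge1$ put $r=j+1$ and $m=\lceil N/r\rceil$. Take the Jackson kernel $J\propto Q_m^{2r}$, of degree $r(m-1)\le d$. The triangle inequality for $W_{2j}$ through the common smoothed law, followed by (3), gives

$$\mathbb E|X-Y|^{2j}\le\mathbb E\xi^{2j}\le\frac{rm}{2\pi}\Big(\frac\pi m\Big)^{2j}\frac{2\pi}m\le(j+1)^{2j+1}\Big(\frac\pi N\Big)^{2j}.$$

The numbers $(j+1)^{2j+1}/(2j)!$ equal $4$ at $j=1$, and their successive ratios are at most $e^2(j+2)/(4j+2)<4$. They are therefore at most $4^j$. Hence

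$$\mathbb E\cosh(N|X-Y|/9)\le\sum_{j\ge0}(2\pi/9)^{2j}<2,$$

and $e^t\le2\cosh t$ finishes the proof. ∎

**Green functions.** Let $\gamma_Z$ be the Green function, with pole at infinity, of the complement of a finite union $Z$ of compact intervals. We use two classical facts.

First, the Bernstein–Walsh inequality [9] states that $|p(z)|\le e^{d\gamma_Z(z)}\max_Z|p|$ for polynomials of degree at most $d$.

Second, let $Z=[0,1]\setminus\bigcup_l(u_l,v_l)$, where the holes have disjoint closures in $(0,1)$. There are points $c_l\in(u_l,v_l)$ such that, for $x\in(u_j,v_j)$,

$$\gamma_Z(x)=\bigg|\int_{u_j}^x\prod_l\frac{t-c_l}{\sqrt{|t-u_l||t-v_l|}}\ \frac{dt}{\sqrt{t(1-t)}}\bigg|\tag{4}$$

(see [12, §14]).

**Lemma 4.** *For $x\in[0,1]\setminus Z$ there are finitely supported probability measures $\mu$ on $Z$ and $\nu$ on $Z\cup\{x\}$, with the same moments up to degree $d$, such that $\nu(\{x\})\ge e^{-d\gamma_Z(x)}$.*

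*Proof.* Give the polynomials of degree at most $d$ the supremum norm on $Z$. The dual unit ball is the convex hull of the signed point evaluations on $Z$. So evaluation at $x$ is represented by a finitely supported signed measure $\sigma_+-\sigma_-$ on $Z$, of total variation at most $e^{d\gamma_Z(x)}$. Normalize $\sigma_+$ and $\delta_x+\sigma_-$, which have equal mass. ∎

**Lemma 5.** *Let $c_0=2^{-7}$. For every $d$ there are a set $Z$ as in (4) and finitely supported probability measures $\mu$ on $Z$ and $\nu$ on $[0,1]$, with the same moments up to degree $d$, such that*

$$\nu\{x:\operatorname{dist}(x,Z)\ge c_0(1+t)/N\}\ge c_0e^{-t}\qquad(0\le t\le N).$$

*Proof.* Let $s_j=N4^{-j}$, and let $j_*\ge1$ be least with $s_{j_*}\le1$. Then $s_{j_*}\ge1/4$. For $1\le j\le j_*$, remove a hole with center $x_j=\frac14+2^{-j}$ and radius $r_j=4^{-j-2}$. All holes lie in $[\frac18,\frac78]$, and hole $l$ is at distance at least $2^{-l-2}$ from every other hole.

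On hole $j$, each factor $l\ne j$ in (4) has absolute value at most $1+2r_l2^{l+2}=1+2^{-l-1}$. The absolute value of the factor $l=j$ has integral at most $\pi r_j$ over $[u_j,x_j]$. Hence

$$\gamma_Z(x_j)\le\pi e^{1/2}\,\frac8{\sqrt7}\,r_j\le16\,r_j=4^{-j}.$$

Lemma 4 gives a pair of measures with an atom of mass at least $e^{-s_j}$ at $x_j$. Mix these pairs with weights proportional to $4^j$. The $j$-th weight is at least $\frac34\,4^{j-j_*}\ge3/(16s_j)$, so $\nu(\{x_j\})\ge\frac3{16}e^{-2s_j}$.

Given $t$, take the least $j\ge1$ with $s_j\le1+t/2$. Then $s_j\ge(1+t)/8$, by minimality if $j>1$ and because $1+t\le2N$ if $j=1$. Thus $r_j=s_j/(16N)\ge c_0(1+t)/N$, and $\nu(\{x_j\})\ge\frac3{16}e^{-2-t}\ge c_0e^{-t}$. ∎

**Proof of Theorem 2.** Place a scaled copy of the construction of Lemma 5 in the middle half of each of the $K$ equal intervals. Let $\Delta(x)$ be the distance from $x$ to the complement of all the holes. With $L_{\alpha,i}=\max_{g\in G_\alpha}g_i$, set

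$$f_\alpha(\mathbf x_\alpha)=-\big\|(\Delta(x_i))_{i\in\alpha}\big\|_{G_\alpha},\qquad f_i=\sum_{\alpha\ni i}L_{\alpha,i}\,\Delta.$$

Each $f_\alpha$ is $G_\alpha$-Lipschitz, and the choice $\lambda_{\alpha,i}=L_{\alpha,i}\Delta$ shows that $\mathrm{OPT}(D)\ge0$.

Let $\Lambda$ be any $K$-piece space. For each $i$, one of the $K$ equal intervals has no knot in its interior. The copies $\mu^i,\nu^i$ of $\mu,\nu$ in that interval agree on $\Lambda_i$. With $\rho=c_0/(2NK)$, we have $\nu^i\{\Delta\ge\rho(1+t)\}\ge c_0e^{-t}$ for $0\le t\le N$.

Take $\lambda\in\Lambda$ and add constants so that every $\langle\lambda_{\alpha,i},\mu^i\rangle=0$. Since $f_i$ vanishes on the support of $\mu^i$, we get $q_i(\lambda)\le0$.

Fix $\alpha$, and put $b_i=-\inf\lambda_{\alpha,i}\ge0$ and $p_i=\lambda_{\alpha,i}+b_i$. Then $\inf p_i=0$, $\langle p_i,\nu^i\rangle=b_i$, and

$$-q_\alpha(\lambda)=\sum_ib_i+\max_{g\in G_\alpha}\sum_i\sup_x\,[g_i\Delta(x)-p_i(x)].$$

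Choose any $a_i>b_i/(c_0\rho)$ and let $t_i=\min\{N,\log_+(g_i/a_i)\}$. We claim that the $i$-th supremum is at least $\rho g_it_i$. If $g_i\le a_i$, then $t_i=0$ and this follows from $\inf p_i=0$. Otherwise, averaging $p_i$ against $\nu^i$ over $\{\Delta\ge\rho(1+t_i)\}$ gives a point of that set where

$$p_i\le b_ie^{t_i}/c_0\le\rho a_ie^{t_i}\le\rho g_i,$$

which proves the claim. Since $c_0\le1$, it follows that

$$-q_\alpha(\lambda)\ge\sum_ib_i+c_0\rho\Big(\mathrm{cap}_N(G_\alpha)-\sum_ia_i\Big).$$

Let $a_i\downarrow b_i/(c_0\rho)$ and sum over $\alpha$, noting that $c_0\rho=2^{-15}/(NK)$. ∎

**Proof of Theorem 3.** *Lower bound.* For $Z=[0,1]\setminus(\frac12-r,\frac12+r)$, formula (4) gives $\gamma_Z(\frac12)=\operatorname{artanh}2r$. Take $2r=\tanh((\log k)/d)$. Lemma 4 gives $\mu,\nu$ with $\nu(\{\frac12\})\ge1/k$.

Scale this into the last piece, and let $\Delta$ be the distance to the complement of the hole. Use one clique, with $f_\alpha=-\max_i\Delta(x_i)$ and $f_i=\Delta$. As before, $\mathrm{OPT}(D)\ge0$. We can couple $k$ copies of $\nu$ so that some coordinate is always at the center of the hole. Together with $\mu_i=\mu$, this is a $\Lambda^{(d),K}$-consistent family of cost $-r/K$. Hence $2K\Gamma\ge\tanh((\log k)/d)$.

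*Upper bound.* Take a $\Lambda^{(d),K}$-consistent family and draw $X\sim\mu_\alpha$. Let $X_i'=X_i\oplus\xi$, computed after rescaling the piece containing $X_i$, with the *same* independent $\xi$ for all $i\in\alpha$.

Each $X_i'$ has the law of $V\oplus\xi$, where $V\sim\mu_i$ is independent of $\xi$. By gluing, we can construct $Y_i$ so that $(Y_i,X_i')$ has the law of $(V,V\oplus\xi)$. Replace $\mu_\alpha$ by the law of $Y$. Since $\max_iu_i\le s+\sum_i(u_i-s)_+$, Lemma 1 gives, for every $s>0$,

$$2K\Gamma\le\mathbb E|\xi|+s+k\,\mathbb E(|\xi|-s)_+.\tag{5}$$

Fix $0<\eta<1/2$. Put $m=\lceil\eta d\rceil$, $l=d-2(m-1)\ge(1-2\eta)d$ and $s=\log(4k)/l$. Eventually $s<\pi$. With $T_l$ the Chebyshev polynomial, let

$$R(t)=T_l\Big(\frac{\cos(t/2)}{\cos(s/2)}\Big)^2$$

be the square of Dolph's window [5]. It is an even trigonometric polynomial of degree $l$. It is largest at $0$, and is at most $1$ for $s\le|t|\le\pi$. Since $1/\cos y\ge\cosh y$ on $[0,\pi/2)$, we have $R(0)\ge e^{ls}/4=k$.

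Take $J\propto Q_m^4R$, which has degree $d$. By (3), $\int Q_m^4R\ge2\pi R(0)/N$, while $\int|t|Q_m^4\le2\pi^2/m^2$. So the first and last terms on the right of (5) are each at most $\pi N/m^2$, and

$$2dK\,\Gamma\le\frac{\log(4k)}{1-2\eta}+\frac{4\pi}{\eta^2}.$$

Divide by $\log k$, let $k\to\infty$, and then let $\eta\to0$. ∎

**Proof of Theorem 4.** The case $K=1$ follows from Corollary 1, because $s(1+\log(t/s))$ increases in both $s$ and $t$ when $s\le t$. Let $K\ge2$.

*Step 1: reduction to concave potentials.* Move each term $\frac12H_{\alpha,i}x_i^2$ from $f_\alpha$ to $f_i$. This amounts to shifting $\lambda_{\alpha,i}$ by that quadratic. So $\mathrm{OPT}(D)$ is unchanged, and so is $\sup_\Lambda q$ when $d\ge2$. When $d=1$, the function $x^2$ is within $1/(8m^2)$ of $\Lambda_i$, so $\sup_\Lambda q$ changes by at most $H/(8m^2)\le4H/(NK^2)$.

We work with the new model from now on. Each $f_\alpha$ is concave and $(L+H_{\alpha,i})$-Lipschitz in $x_i$. The $\ell_\infty$ Lipschitz constants sum to at most $S+H$, and $\varphi_i\le f_i$. Write $\mathrm{cost}_\varphi$ and $\mathrm{cost}_\psi$ for the cost with $f_i$ replaced by $\varphi_i$ and $\psi_i$.

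*Step 2: replacing the unary terms.* Given a continuous $\lambda$, replace each $\lambda_{\alpha,i}$ in turn by

$$x_i\mapsto q_\alpha(\lambda)+\max_{\mathbf x_{\alpha\setminus i}}\Big[-f_\alpha(\mathbf x_\alpha)-\sum_{j\in\alpha\setminus i}\lambda_{\alpha,j}(x_j)\Big].$$

This function is convex, $(L+H_{\alpha,i})$-Lipschitz, and no larger than the old one. The replacement preserves $q_\alpha$ and does not decrease $q_i$.

Afterwards $q_i(\lambda)+\sum_{\alpha\ni i}\lambda_{\alpha,i}$ is a convex $L_i$-Lipschitz minorant of $f_i$, so it lies below $\varphi_i$. Hence $\mathrm{OPT}(D)\le\mathrm{cost}_\varphi$ on consistent families. The maps $T_i$ preserve consistency and move points by at most $\varepsilon$. Therefore every consistent family $\tilde\mu$ satisfies

$$\mathrm{OPT}(D)\le\mathrm{cost}_\psi(\tilde\mu)+(S+H)\,\varepsilon.\tag{6}$$

*Step 3: a common marginal.* Take a $\Lambda$-consistent family. Fix $i$ and a piece of positive mass with endpoints $u<v$. Let $\mu$ and $\nu_\alpha$, for $\alpha\ni i$, be the conditional laws of $\mu_i$ and $\mu_\alpha|_i$ on this piece. They have a common mean $\bar x$, because $d\ge1$.

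Put $C_\nu(z)=\int(x-z)_+\,d\nu(x)$. The function $\max_\alpha C_{\nu_\alpha}$ is convex and piecewise linear. It equals $\bar x-z$ to the left of all the supports and $0$ to their right. So it is $C_{\tilde\mu}$ for a finitely supported probability measure $\tilde\mu$ on the piece, with mean $\bar x$. This is the supremum of the $\nu_\alpha$ in the convex order [7].

Strassen's theorem [11] states that if $\nu$ and $\tilde\mu$ have equal means and $C_\nu\le C_{\tilde\mu}$, then there is a coupling $X\sim\nu$, $\tilde X\sim\tilde\mu$ with $\mathbb E[\tilde X\mid X]=X$. Construct these couplings on all pieces, and apply them independently to the coordinates of $X\sim\mu_\alpha$. By Jensen's inequality, one coordinate at a time, the cost of $f_\alpha$ does not increase. The new $i$-th marginal does not depend on $\alpha$, so we obtain a consistent family.

*Step 4: the unary cost.* We show that, on each piece,

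$$\langle\psi_i,\tilde\mu\rangle\le\langle f_i,\mu\rangle+a_i\varepsilon.\tag{7}$$

We may assume that $\psi_i$ is nondecreasing on the piece. The other case follows by reflection, which commutes with the construction of $\tilde\mu$ because $\int(z-x)_+\,d\nu_\alpha=C_{\nu_\alpha}(z)+z-\bar x$.

Let $s=\psi_i'(u)\ge0$, and let $\kappa$ be the measure $\psi_i''$ restricted to $(u,v)$. By the choice of knots, its mass is at most $(e^b-1)(s+a_i)\le be^b(s+a_i)$. The function

$$\chi(x)=\psi_i(u)+s(x-u)+\int(x-z)_+\,d\kappa(z)$$

equals $\psi_i$ on $[u,v]$ and lies below $\psi_i$ elsewhere. Thus $f_i(y)\ge\varphi_i(y)\ge\psi_i(y+\varepsilon)\ge\chi(y+\varepsilon)$, and

$$\langle\psi_i,\tilde\mu\rangle-\langle f_i,\mu\rangle\le-s\varepsilon+\int\big[C_{\tilde\mu}(z)-C_\mu(z-\varepsilon)\big]\,d\kappa(z).$$

Put $\tau=9/(Nm)$, so that $\varepsilon=2b\tau$. Couple $X\sim\nu_\alpha$ and $Y\sim\mu$ by Lemma 2 with $h=1/m$. Since $t_+\le\tau e^{t/\tau-1}$,

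$$C_{\nu_\alpha}(z)-C_\mu(z-\varepsilon)\le\mathbb E(X-Y-\varepsilon)_+\le2\tau e^{-2b}.$$

This holds for every $\alpha$, so it also holds with $C_{\tilde\mu}$ in place of $C_{\nu_\alpha}$. The integral above is therefore at most $2b\tau(s+a_i)=\varepsilon(s+a_i)$, which proves (7).

Average (7) over the pieces and sum over $i$, using $\sum_ia_i=S+H$. By (6) and Lemma 1, the gap of the new model is at most

$$2(S+H)\,\varepsilon=\frac{36(S+H)\beta}{Nm^2}\le\frac{576(S+H)\beta}{NK^2}.$$

Adding the error from Step 1 gives the theorem. ∎

**Lemma 6.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $b,\eta>0$, $d\ge1$ and $\phi_b(x)=\max\{x,e^bx\}$. If a polynomial $p$ of degree at most $d$ satisfies $\phi_b(x-\eta)\le p(x)\le\phi_b(x)$ on $(-1,1)$, then $\eta\ge c_1\min\{1,b/d\}$.*

*Proof.* By Bernstein's theorem [3], the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $d$ is at least $c_2/d$, with $c_2>0$ absolute. Now $\phi_b$ is a linear function plus $\frac12(e^b-1)|x|$, and $|p-\phi_b|\le e^b\eta$. So $\eta\ge c_2(1-e^{-b})/(2d)$. This suffices when $b$ is below any fixed constant.

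For large $b$ we may assume that $\eta\le1/8$. Let

$$P(x)=\frac{p(x+2\eta)-p(x)}{\eta e^b}.$$

The hypotheses give $P(0)\ge1$, $\ 0\le P\le3$ on $[-\frac12,\frac12]$, and $0\le P\le3e^{-b}$ on $[-4\eta,-2\eta]$. The Green function of $[-\frac12,\frac12]$ is $\log|2z+\sqrt{4z^2-1}|\le2|z|$. Hence $|P|\le3e^{8d\eta}$ on the disc $|z|\le4\eta$.

Slit this disc along $[-4\eta,-2\eta]$, and let $\omega>0$ be the harmonic measure of the slit seen from $0$. By scaling, $\omega$ is an absolute constant. Since $\log|P|$ is subharmonic,

$$0\le\log|P(0)|\le\log3-\omega b+8d\eta.$$

For $b\ge2(\log3)/\omega$ this gives $\eta\ge\omega b/(16d)$. ∎

**Proof of Theorem 5.** Let $\varphi$ be a convex piecewise linear function on $\mathbb R$ whose slope rises from $1/k$ to $1$, by a factor $e^b$ at each kink.

- For (a), put a kink at the midpoint of each of the $K$ equal intervals, so that $b=(\log k)/K$.
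- For (b), put a single kink at the midpoint of the first interval, so that $b=\log k$.

With $\varphi^*(g)=\max_{x\in[0,1]}(gx-\varphi(x))$, set

$$f_i=\varphi,\qquad f_\alpha(\mathbf x)=-\max_{g\ge0,\ \sum_ig_i\le1}\ \sum_i\big(g_ix_i-\varphi^*(g_i)\big).$$

Then $f_\alpha$ is concave and 1-Lipschitz in $\ell_\infty$. The choice $\lambda_{\alpha,i}=\varphi$ shows that $\mathrm{OPT}(D)\ge0$.

Take $\lambda$ in the space under consideration, and add constants so that every $q_i(\lambda)=0$. Then $\lambda_{\alpha,i}\le\varphi$, and

$$-q(\lambda)=\max_{g\ge0,\ \sum_ig_i\le1}\sum_ie_i(g_i),\qquad e_i(g)=\sup_{x\in[0,1]}\big[gx-\varphi^*(g)-\lambda_{\alpha,i}(x)\big]\ge0.$$

Let $\eta=\frac{c_1}2\min\{1,b/d\}$ and $\varepsilon=\eta/(2K)$. For each $i$, some one of the equal intervals contains a kink and has no knot in its interior. Rescale it to $(-1,1)$. Up to a positive factor and an additive constant, $\varphi$ becomes $\phi_b$ on $[-2,2]$. By Lemma 6, there is a point $x$ with $\lambda_{\alpha,i}(x)<\varphi(x-\varepsilon)$.

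Let $g_i\in[1/k,1]$ be a slope of $\varphi$ at $x-\varepsilon$. All kinks lie in $(0,1)$, so $g_i(x-\varepsilon)-\varphi^*(g_i)=\varphi(x-\varepsilon)$. Hence $e_i(g_i)\ge\varepsilon g_i$.

The $g_i$ are each at most $1$ and sum to at least $1$, so some subset of them has sum in $[\frac12,1]$. Setting the others to zero gives

$$-q(\lambda)\ge\frac\varepsilon2=\frac{c_1}{8K}\min\{1,b/d\}.$$

Substituting the two values of $b$ proves (a) and (b). ∎
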